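# A branch-and-bound algorithm with random projections and the smoothed complexity of convex maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms for convex maximization are usually tested on problems with a random linear term. In this paper, we study the effect of that term when all other data are arbitrary. For objective functions with an $L$-Lipschitz gradient, we develop a randomized branch-and-bound algorithm which returns an $\varepsilon$-optimal solution of every instance with a prescribed probability. Under Gaussian noise of variance $\sigma^2$, its successful runs solve on average $\exp O(Lw/\sigma)$ convex programs, times a factor nearly linear in $\log(1/\varepsilon)$, where $w$ is the Gaussian width of the feasible set. Each convex program is assumed to be solved exactly. In particular, if $L/\sigma$ is bounded, polynomially many convex programs suffice, with high probability, to maximize such a convex function exactly over any rational polytope in the unit simplex. We also bound the number of children generated by ω-subdivision at moderate depths, when the costs are independent and the dual multipliers are bounded.

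**Key words:** Global optimization, convex maximization, branch-and-bound, simplicial algorithm, smoothed analysis.

## 1 Introduction

The simplicial algorithm of Horst [10] is a standard method for maximizing a convex function over a polytope. Its convergence under ω-subdivision was established by Locatelli-Raber [15]. Kuno-Ishihama [13, 14] introduced ω-$k$section, which allows a simplex at most $k$ children. On random problems with $q$ nonlinear variables they found that $k$ made little difference. They presumed that the number of vertices spanning the subdivision point is small compared with $q$, and left this to be confirmed. Behind their observation lies a broader question: does randomness in the costs make convex maximization tractable, and if so, does the simplicial algorithm benefit?

In the worst case, the problem is NP-hard even with one nonlinear variable [19]. Grid methods solve a number of subproblems growing like $\varepsilon^{-q/2}$ [21], and enumeration of sparse points puts a power of $1/\varepsilon$ in the exponent [2]. Within the smoothed analysis of Spielman-Teng [20], Beier-Vöcking [3] treated linear objectives over binary vectors. Kelner-Nikolova [11] obtained a polynomial bound for randomly rotated objectives of constant rank over integral polytopes with polynomially bounded vertices. Sparsity of solutions was studied by Chen-Peng-Zhang [6] for standard quadratic programs and by Klein-Young [12] for matrix games; see also [1] for optimal values of linear programs. In these last three works the whole matrix is random.

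In this paper, only the linear term is random, and neither low rank nor integrality is assumed. We first confirm the presumption of [13] in the following form. If the costs are independent with bounded densities, and the penalty parameter and normalized constraint coefficients are bounded, then with high probability every simplex at depth $i$ has at most $i+O(q^{2/3}\ell^{1/3}+\ell)$ children. Here $\ell=\log(3mq)$, $m$ is the number of constraints, and the exponent $2/3$ is sharp. Nevertheless, there are problems with a random linear term which require exponentially many simplices under every subdivision rule.

Our main result is that another kind of branching does exploit the randomness. To the feasible set and the density of the linear term we attach a number $S$, which can be small even in very high dimension. For any objective function with a Lipschitz gradient, successful runs of our algorithm solve on average $O(S)$ convex programs, up to a logarithmic factor, for each additional bit of accuracy. For polytopes in the unit simplex and bounded $L/\sigma$, we have $S=q^{o(1)}$ under Gaussian noise and $S=O(1)$ under Laplace noise. To our knowledge, no polynomial smoothed bound was previously available for this class, which is NP-hard without noise. The result is theoretical: we count convex programs solved in exact arithmetic, the algorithm errs with a prescribed small probability, and the absolute constants are enormous.

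In Section 2, we formulate the problem and estimate $S$. Section 3 is devoted to the simplicial algorithm. In Section 4, we bound the size of the set of nearly optimal solutions, uniformly in the tolerance. In Section 5, we develop the algorithm and prove the main theorem. In Section 6, we show that a power of $S$ is unavoidable, and return to the test problem of [13].

## 2 Convex maximization with a random linear term

We consider a problem of the form

$$
\left|\begin{array}{ll}\text{maximize}& f(x)+cx+dy\\ \text{subject to}& Ax+By\le b,\quad (x,y)\ge 0,\end{array}\right.\tag{1}
$$

where $x\in\mathbb R^q$, $y\in\mathbb R^{n-q}$ and $b\in\mathbb R^m$. Juxtaposition of vectors denotes the inner product. Let $P$ be the feasible set and $D$ its projection onto the $x$-space. Then (1) amounts to maximizing

$$
F_c(x)=f(x)+cx+\psi(x),\qquad \psi(x)=\max\{dy\mid (x,y)\in P\},
$$

over $D$. We write $V(c)$ for the optimal value and call $x\in D$ *$\varepsilon$-optimal* if $F_c(x)\ge V(c)-\varepsilon$. Our standing assumptions are these.

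**(A1)** $P$ is nonempty and bounded, and a positive number $R\ge\operatorname{diam}D$ is known.

**(A2)** $f$ is differentiable around $D$, and a number $L>0$ is known such that
$$|f(x)-f(a)-\nabla f(a)(x-a)|\le \tfrac L2\|x-a\|^2,\qquad\forall a,x\in D.$$

**(A3)** $c$ is random with a lower semicontinuous density $p$. All other data are fixed.

Note that $\psi$ is continuous and concave on $D$. Convexity of $f$ will be assumed only where stated.

**Definition 2.1.** For $\kappa>0$, let
$$S(\kappa)=\int_{\mathbb R^q}\sup_{x\in D}p(z-\kappa x)\,dz\ \ge 1 .$$

In information theory this is known as a Shtarkov integral. For the Gaussian density it becomes the Wills functional, a connection studied by Mourtada [18].

Let $\xi$ denote a standard Gaussian vector in $\mathbb R^q$, $\varphi_\eta$ the density of $\eta\xi$, and $B(a,r)$ a closed Euclidean ball. For a nonempty compact convex set $K$, let $\Pi_K$ be the Euclidean projection onto $K$. The *Gaussian width* and the *Wills functional* of $K$ are

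$$
w(K)=\mathbb E\max_{x\in K}\xi x,\qquad
W(K)=\int\max_{x\in K}\varphi_1(z-x)\,dz=\mathbb E\exp\max_{x\in K}\left(\xi x-\tfrac12\|x\|^2\right).
$$

Both are translation invariant and monotone under inclusion. We use three classical facts.

**(F1)** For $t\ge0$, $W(tK)=1+w(K)t+\cdots$ is a polynomial with nonnegative coefficients [8, 22]. In particular, $W(K)\ge1+\operatorname{diam}K/\sqrt{2\pi}$.

**(F2)** $W(K)\le\exp w(K)$ [16, 22].

**(F3)** If $Y$ is a 1-Lipschitz function of $\xi$, then $\mathbb E\exp(t(Y-\mathbb EY))\le\exp(t^2/2)$ for all real $t$ [4, Theorem 5.5].

**Proposition 2.1.** *Suppose that $\|x\|_1\le R_1$ on $D$, and that the components of $c$ are independent with arbitrary means.*

*(i) If they are Gaussian with variance $\sigma^2$, then*
$$S(\kappa)\le\exp(\kappa w(D)/\sigma)\le\exp\big(\kappa R_1\sqrt{2\log(2q)}/\sigma\big).$$

*(ii) If they are Laplace with scale $\sigma$, then $S(\kappa)\le\exp(\kappa R_1/\sigma)$.*

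*(iii) If they are uniform on intervals of length $\sigma$, then $S(\kappa)\le\exp\sqrt{8\kappa R_1q/\sigma}$.*

*In each case, we also have $S(\kappa)\le(1+\kappa R/\sigma)^q$.*

*Proof.* In case (i), $S(\kappa)=W(\kappa D/\sigma)$. Apply (F2) and $\mathbb E\|\xi\|_\infty\le\sqrt{2\log(2q)}$. In case (ii), $p(z-\kappa x)\le p(z)\exp(\kappa\|x\|_1/\sigma)$. In case (iii), $S(\kappa)$ is at most the volume of the sum of a unit cube and an $\ell_1$-ball of radius $t=\kappa R_1/\sigma$. This volume is
$$\sum_k\binom qk\frac{(2t)^k}{k!}\le\sum_k\frac{(2tq)^k}{(k!)^2}\le\exp\sqrt{8tq}.$$
For the last assertion, enclose $D$ in a cube of side $R$, and note that each one-dimensional density is unimodal and at most $1/\sigma$. ∎

## 3 Simplicial algorithm under random costs

In this section, let $f$ be convex on $\mathbb R^q$ and $b>0$. Suppose that $D$ is enclosed in $\Delta^1=\operatorname{conv}\{0,\gamma e_1,\dots,\gamma e_q\}$. For a simplex $\Delta=\operatorname{conv}\{v_0,\dots,v_q\}$ and a penalty $M>0$, the relaxation of [13], written for (1), is

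$$
\left|\begin{array}{ll}\text{maximize}&\sum_j\lambda_j\,(f(v_j)+cv_j)+dy-M\tau\\
\text{subject to}&\sum_j\lambda_jAv_j+By\le(1+\tau)b,\quad\sum_j\lambda_j=1,\quad(\lambda,y,\tau)\ge0.\end{array}\right.\tag{2}
$$

Given an optimal solution, let $J=\{j\mid\lambda_j>0\}$. Then ω-subdivision generates $|J|$ children, and ω-$k$section generates $\min\{k,|J|\}$. Assuming $A\neq0$, put

$$
H=M\max_{i,j}|a_{ij}|/b_i,\qquad \ell=\log(3mq),\qquad s=(Hq/\sigma)^{2/3}\ell^{1/3}+\ell .
$$

**Theorem 3.1.** *Suppose that the components of $c$ are independent with densities at most $1/\sigma$. With probability at least $1-e^{-s}$, the following holds simultaneously for all $i$ and all simplices obtained from $\Delta^1$ by $i$ radial subdivisions: every optimal solution of (2) satisfies $|J|\le i+27s$.*

*Proof.* We combine the bound on the multipliers used in [13] with Maurey's sampling argument (see [2]). By duality, there are $\mu\ge0$ and $\nu$ such that $\mu b\le M$ and
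$$f(v_j)+cv_j=\mu Av_j+\nu,\qquad j\in J.$$
The vector $u=\mu A$ is a convex combination of $m+1$ fixed points of $[-H,H]^q$, namely $0$ and the rows of $A$ multiplied by $M/b_1,\dots,M/b_m$.

Let $I$ be the set of those $j$ for which $\gamma e_j$ is a vertex of $\Delta$ with positive weight. Each subdivision introduces one new vertex, so $|J|\le i+1+|I|$. With $c'_j=c_j+f(\gamma e_j)/\gamma$, we have
$$c'_j-u_j=\nu/\gamma,\qquad j\in I.$$

Put $t=\lceil(Hq/(\sigma\ell))^{2/3}\rceil$ and $\eta=H\sqrt{2/t}$. Let $\bar u$ be the average of $t$ independent samples from the $m+1$ points, each with mean $u$. By Chebyshev's inequality, $|\bar u_j-u_j|\le\eta$ with probability at least $1/2$. Some outcome $\bar u$ therefore satisfies this for at least half of $I$. If $j_0$ is one of these indices, at least $|I|/2-1$ indices $j\ne j_0$ satisfy
$$|(c'_j-\bar u_j)-(c'_{j_0}-\bar u_{j_0})|\le2\eta.\tag{3}$$

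There are at most $(m+1)^tq\le e^s$ pairs $(\bar u,j_0)$, and this collection does not depend on $c$. Fix a pair and condition on $c_{j_0}$. The events (3) are then independent, each of probability at most $4\eta/\sigma$. The number $N$ of those which occur satisfies
$$\mathbb E\,2^N\le\exp(4\eta q/\sigma)\le e^{6s}.$$
Hence $N<12s$ for all pairs, except with probability $e^{7s}2^{-12s}\le e^{-s}$. This gives $|J|\le i+24s+3\le i+27s$. ∎

The exponent cannot be lowered, even at the root.

**Proposition 3.2.** *For $q=8^k$ with $k\ge2$, there is an instance with $m=2q^{2/3}$, $H=3$ and $c$ uniform on $(0,1)^q$ such that, with probability at least $1-q^{-2/3}$, every optimal solution of (2) for $\Delta^1$ has $|J|\ge q^{2/3}/100$.*

*Proof.* Put $t=2^k$. Divide the variables into $t^2$ groups of size $t$, and let $z$ be the vector of group sums. Let $U$ be the $k$th Kronecker power of the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Then $U^{\mathsf T}U=t^2I$, and each row of $U$ sums to $t$.

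Take no variables $y$, and set $\gamma=M=1$ and $f(x)=\|x\|^2-\sum_jx_j$. Impose the $2t^2$ linear constraints expressing
$$2\sum_jx_j+\|Uz\|_\infty\le1 .$$
The objective function of (2) is then $cx-\tau$.

The largest cost in a group has mean $1-1/(t+1)$ and variance at most $t^{-2}$. With probability at least $1-t^{-2}$, the average of these largest costs is therefore at least $1-2/t$. Giving equal weights to the corresponding variables yields a value of at least $(1-2/t)/(2+1/t)$.

On the other hand, if $x$ has $N\geq1$ positive components, then $\|Uz\|_\infty\ge\|z\|\ge N^{-1/2}\sum_jx_j$. Its value is at most $\sum_jx_j-\tau\le1/(2+N^{-1/2})$. Optimality thus forces $N^{-1/2}\le5/(t-2)\le10/t$. ∎

Random costs do not, however, make the whole tree small. To certify an $\varepsilon$-optimal solution, a simplicial algorithm must cover $D$ by simplices whose upper bounds are at most $V(c)+\varepsilon$.

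**Proposition 3.3.** *Let $D=[0,1/q]^q$, $F_c(x)=\|x\|^2+cx$, $c=\xi/100$ and $\varepsilon\le1/100$. With probability tending to one as $q\to\infty$, the following holds. Any cover of $D$ by simplices $\Delta$, such that the concave envelope of $F_c$ on $\Delta$ is at most $V(c)+\varepsilon$ on $D\cap\Delta$, has at least $2^q/(q+1)$ members.*

*Proof.* We may assume $q\ge100$ and, by the law of large numbers, $\|c\|_1\le q/100$. For $x=\sum_j\lambda_jv_j\in D\cap\Delta$,
$$\sum_j\lambda_j\|v_j\|^2\le V(c)-cx+\varepsilon\le\frac1q+\frac{\|c\|_1}q+\varepsilon\le0.03 .$$
Hence $\sum_j\lambda_j\|v_j\|\le\eta:=1/(2e)$, and $x$ lies in the convex hull of $0$ and the points $\eta v_j/\|v_j\|$ with $v_j\ne0$.

By Carathéodory's theorem, this hull is covered by at most $q+1$ simplices having $0$ as a vertex. By Hadamard's inequality, each has volume at most $\eta^q/q!\le(2q)^{-q}$. Since $D$ has volume $q^{-q}$, the assertion follows. ∎

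In this example $w(D)\le1$, so $S(\kappa)$ is bounded independently of $q$. We will show that this property alone makes a problem easy for another algorithm.

## 4 Size of the set of nearly optimal solutions

The effort of branch-and-bound depends on how many regions survive near the optimum, an issue known as the cluster problem [7]. Let

$$X_c(\varepsilon)=\operatorname{conv}\{x\in D\mid F_c(x)\ge V(c)-\varepsilon\}.$$

The following inequality is the key to our analysis. Its proof uses Minty's parametrization [17] of the subdifferential of $V$.

**Lemma 4.1.** *For all $t,\kappa>0$ and $\varepsilon\ge0$,*
$$\mathbb E\,W(tX_c(\varepsilon))\le\exp(t^2\varepsilon/\kappa)\,S(\kappa).$$

*Proof.* The function $V$ is finite and convex. Its subgradients lie in $D$, because $V(c+u)\le V(c)+\max_{x\in D}ux$ for all $u$. For $z\in\mathbb R^q$, let $c(z)$ minimize $\kappa V(\cdot)+\frac12\|\cdot-z\|^2$. Then
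$$z=c(z)+\kappa x(z),\qquad x(z)\in\partial V(c(z))\subset D,$$
and both maps are continuous. If $x$ is $\varepsilon$-optimal for $c$, then
$$V(c(z))\ge V(c)-\varepsilon+(c(z)-c)x,\qquad V(c)\ge V(c(z))+(c-c(z))x(z).$$
Adding these gives $(c(z)-c)(x(z)-x)\ge-\varepsilon$. This inequality is linear in $x$, so it holds throughout $X_c(\varepsilon)$. Consequently,
$$\|z-c-\kappa x\|^2=\|c(z)-c+\kappa(x(z)-x)\|^2\ge\|c(z)-c\|^2-2\kappa\varepsilon .$$
With $\eta=\kappa/t$, we obtain
$$W(tX_c(\varepsilon))=\int\max_{x\in X_c(\varepsilon)}\varphi_\eta(z-c-\kappa x)\,dz\le e^{t^2\varepsilon/\kappa}\int\varphi_\eta(c(z)-c)\,dz .$$
By Tonelli's theorem, the expectation of the last integral is
$$\int\varphi_\eta(u)\int p(z-u-\kappa x(z))\,dz\,du .$$
Since $x(z)\in D$, the inner integral is at most $S(\kappa)$ for every $u$. ∎

We next bound the Wills functional from below in terms of local widths.

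**Lemma 4.2.** *Let $K\subset B(0,1)$ be nonempty, compact and convex, and put $v=w(K)$. If $k\ge0$ and $s\ge4^kv$, then $\log W(sK)\ge(k+2)v^2/4$.*

*Proof.* We may assume $v>0$. By (F1), $\phi(k)=\log W(4^kvK)$ is convex and nondecreasing on $\mathbb R$. Jensen's inequality gives $\phi(0)\ge v^2-v^2/2$, and (F2) gives $\phi(-1)\le v^2/4$. Hence $\phi(k)\ge v^2/2+kv^2/4$. ∎

**Lemma 4.3.** *Let $X$ be compact and convex, and let $\mathcal A\subset X$ have mutual distances at least $2$. Put $v(a)=w(X\cap B(a,1))$. For $\alpha>0$ and $\theta=5\cdot4^{4\alpha+6}$,*
$$\sum_{a\in\mathcal A}\exp(\alpha v(a)^2)\le2e^2\sum_{j=1}^\infty e^{-j^2/\theta^2}\,W(jX).$$

*Proof.* Let $U_a(j)$ be the part of the integral defining $W(jX)$ taken over the set
$$\{z\mid\|\Pi_X(z/j)-a\|<1\}.$$
These sets are disjoint, so $\sum_aU_a(j)\le W(jX)$. It suffices to find, for each $a$, a positive integer $j$ with
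$$\exp(\alpha v(a)^2)\le2e^2e^{-j^2/\theta^2}U_a(j).\tag{4}$$

Translate so that $a=0$, and put
$$K=X\cap B(0,1),\quad v=w(K),\quad Y=\max_{x\in K}\xi x,\quad s=\lfloor4^{4\alpha+6}v\rfloor+1,\quad j=5s .$$
Since $0\in X$, the point $u=\Pi_X(\xi/j)$ satisfies $j\|u\|^2\le\xi u$. If $\|u\|\ge1$, then $u/\|u\|\in K$, and hence $Y\ge j$. Thus $Y<j$ implies $\|u\|<1$. As $sK\subset jX$, it follows that
$$U_0(j)\ge\mathbb E\Big[\mathbf 1_{\{Y<j\}}\exp\max_{x\in sK}\big(\xi x-\tfrac12\|x\|^2\big)\Big]\ge W(sK)-\mathbb E\big[\mathbf 1_{\{Y\ge5s\}}e^{sY}\big].$$

By (F3) and $s\ge\max\{v,1\}$, the last expectation is at most
$$e^{-5s^2}\,\mathbb Ee^{2sY}\le e^{-5s^2+2sv+2s^2}\le e^{-s^2}<\tfrac12 .$$
Since $W(sK)\ge1$, Lemma 4.2 yields
$$U_0(j)\ge\tfrac12W(sK)\ge\tfrac12\exp((\alpha+2)v^2).$$
Finally, $j\le\theta(v+1)$, so $j^2/\theta^2\le2v^2+2$. This proves (4). ∎

From now on, fix $\alpha=3072$ and the corresponding $\theta$, and define
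$$\Lambda=256\,\theta^2,\qquad S=S(\Lambda L).$$
Note that $\Lambda$ is an absolute constant. We assume that $S$ is finite.

**Theorem 4.4.** *Let $r>0$ and $X=X_c(8Lr^2)$. There is a function $Z(c)$ with $\mathbb EZ\le19\,\theta S$ such that every $\mathcal A\subset X$ with mutual distances at least $r/2$ satisfies*
$$\sum_{a\in\mathcal A}\exp\left(\alpha\,\frac{w(X\cap B(a,r))^2}{r^2}\right)\le Z(c).$$

*Proof.* Put $\rho=r/4$. Contracting $X\cap B(a,r)$ toward $a$ shows that
$$w(X\cap B(a,r))/r\le w(X\cap B(a,\rho))/\rho.$$
By Lemma 4.3 applied to $X/\rho$, we may therefore take
$$Z=2e^2\sum_{j\ge1}e^{-j^2/\theta^2}W(jX/\rho).$$
Lemma 4.1, with $t=j/\rho$, $\varepsilon=128L\rho^2$ and $\kappa=\Lambda L$, gives $\mathbb EW(jX/\rho)\le e^{j^2/(2\theta^2)}S$. Hence
$$\mathbb EZ\le2e^2S\sum_{j\ge1}e^{-j^2/(2\theta^2)}\le2e^2\sqrt{\pi/2}\,\theta S\le19\,\theta S.\qquad∎$$

The bound is independent of $r$, and it involves the dimension only through $S$.

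## 5 Branch-and-bound algorithm based on random projections

To use Theorem 4.4, we need a branching rule whose number of children is governed by the Gaussian width. The next lemma supplies one. It combines the usual estimate for least squares under a convex constraint (see [5]) with a shift of the Gaussian measure, as in the standard proof of the dual Sudakov inequality.

**Lemma 5.1.** *Let $K\subset B(a,r)$ be compact and convex, and let $h>0$ satisfy $w(K)\le hr$. Then, for every $x\in K$,*
$$\Pr\left\{\Big\|\Pi_K\Big(a+\frac r{32h}\xi\Big)-x\Big\|\le\frac r4\right\}\ge\frac14\exp(-1024h^2).$$

*Proof.* Put $\eta=r/(32h)$ and $E=\{z\mid\|\Pi_K(z)-x\|\le r/4\}$. The point $u=\Pi_K(x+\eta\xi)$ satisfies $\|u-x\|^2\le\eta\,\xi(u-x)$. Hence $\mathbb E\|u-x\|^2\le\eta w(K)\le r^2/32$. By the inequalities of Markov and Cauchy-Schwarz,
$$\frac14\le\left(\int_E\varphi_\eta(z-x)\,dz\right)^2\le\int_E\varphi_\eta(z-a)\,dz\int\frac{\varphi_\eta(z-x)^2}{\varphi_\eta(z-a)}\,dz .$$
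The last integral equals $\exp(\|x-a\|^2/\eta^2)\le\exp(1024h^2)$. ∎

Like the ellipsoids of Hager-Phan [9], our regions are allowed to overlap. They are balls $B(a,r)$ with $a\in D$. In the bounding step we use the concave function
$$g_{a,r}(x)=f(a)+\nabla f(a)(x-a)+cx+\psi(x)+Lr^2/2 .$$
By (A2),
$$F_c(x)\le g_{a,r}(x)\le F_c(x)+Lr^2,\qquad\forall x\in D\cap B(a,r).\tag{5}$$

Given a tolerance $\varepsilon>0$ and an error probability $\delta\in(0,1/3)$, the algorithm runs as follows. All Gaussian vectors are drawn independently.

**algorithm** ball_projection

- choose $a\in D$, and let $x^\circ$ maximize $g_{a,R}$ on $D$; $\ \mathcal A^0\leftarrow\{x^\circ\}$;
- **for** $i=0,1,\dots$ **do**
  - $r_i\leftarrow2^{-i}R$; $\ \delta_i\leftarrow\delta/(2(i+2)^2)$;
  - for each $a\in\mathcal A^i$, compute a maximizer $\omega(a)$ of $g_{a,r_i}$ on $D\cap B(a,r_i)$;
  - replace $x^\circ$ by the best of $x^\circ$ and the points $\omega(a)$, with respect to $F_c$;
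  - **if** $Lr_i^2\le\varepsilon$ **then return** $x^\circ$;
  - $\mathcal L\leftarrow\emptyset$;
  - **for** each $a\in\mathcal A^i$ with $K(a):=\{x\in D\cap B(a,r_i)\mid g_{a,r_i}(x)\ge F_c(x^\circ)\}\ne\emptyset$ **do**
    - let $\bar Y$ be the average of $\lceil2^{14}\log(1/\delta_i)\rceil$ samples of $\max_{x\in K(a)}\xi(x-a)/r_i$;
    - $h\leftarrow1+|\bar Y|$;
    - add to $\mathcal L$ a total of $\lceil4\exp(1024h^2)\log(1/\delta_i)\rceil$ samples of $\Pi_{K(a)}(a+r_i\xi/(32h))$
  - **end for**;
  - let $\mathcal A^{i+1}$ be a maximal subset of $\mathcal L$ with mutual distances at least $r_i/4$
- **end for**

**end.**

Each subproblem optimizes a linear function or a Euclidean distance over a polyhedron in $(x,y)$, with one ball constraint on $x$. We refer to these as *convex programs*. The last step of an iteration can be done greedily with at most $|\mathcal L|^2$ distance computations. The algorithm needs to know neither $p$ nor $S$.

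**Theorem 5.2.** *Assume (A1)–(A3), and put $T=1+\max\{0,\lceil\log_4(LR^2/\varepsilon)\rceil\}$. Let $N$ be the number of convex programs solved by ball_projection. There is an event $G$ with the following properties.*

*(i) For every fixed $c$, the event $G$ has probability at least $1-\delta$, and on $G$ the returned point is $\varepsilon$-optimal.*

*(ii) With expectation over both $c$ and the samples, and for an absolute constant $C$,*
$$\mathbb E[N\mathbf 1_G]\le C\,S\,T\log(2T/\delta).$$

*Proof.* Let $x^*$ be the lexicographically largest maximizer of $F_c$. Let $G_i$ be the event that $x^*$ lies within $r_j$ of a point of $\mathcal A^j$ for every $j\le i$. The event $G_0$ is certain. The last iteration is $i=T-1$, and we put $G=G_{T-1}$.

Suppose that $G_i$ holds, and choose $a^*\in\mathcal A^i$ with $\|x^*-a^*\|\le r_i$. After the incumbent is updated, (5) gives
$$F_c(x^\circ)\ge g_{a^*,r_i}(\omega(a^*))-Lr_i^2\ge V(c)-Lr_i^2.\tag{6}$$
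Moreover, (5) and (6) imply
$$x^*\in K(a^*),\qquad K(a)\subset X_c(2Lr_i^2),\quad\forall a\in\mathcal A^i.\tag{7}$$

For a center $a$ with $K(a)\ne\emptyset$, put $v=w(K(a))/r_i$. Each sample entering $\bar Y$ is a 1-Lipschitz function of $\xi$ with mean $v$. By (F3), conditionally on $c$ and the preceding iterations,
$$\Pr\{|\bar Y-v|>u\}\le2\exp\big(-2^{13}u^2\log(1/\delta_i)\big),\qquad u\geq0.\tag{8}$$

(i) By (8), the number $h$ computed for $a^*$ satisfies $h\ge v$, except with probability $\delta_i$. In that case Lemma 5.1 shows that some sample lies within $r_i/4$ of $x^*$, again except with probability $\delta_i$. Every sample lies within $r_i/4$ of $\mathcal A^{i+1}$, so $G_{i+1}$ then holds. Since $\sum_i2\delta_i<\delta$, the event $G$ has probability at least $1-\delta$. On $G$, the returned point is $\varepsilon$-optimal by (6).

(ii) We have $h^2\le3(1+v^2+(\bar Y-v)^2)$. Integrating (8), with $\log(1/\delta_i)\ge1$, gives $\mathbb E\exp(3072(\bar Y-v)^2)\le3$. The conditional expected number of convex programs solved for $a$ is therefore at most
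$$C'\log(1/\delta_i)\exp(\alpha v^2),$$
where $C'$ is an absolute constant. If $K(a)$ is empty, the same bound holds with $v=0$.

Put $X=X_c(8Lr_i^2)$. On $G_i$, the set $\mathcal A^i$ is contained in $X$ and has mutual distances at least $r_i/2$. For $i=0$ this follows from (5). For $i\ge1$ it follows from the construction and from (7) in iteration $i-1$. By (7), we also have $K(a)\subset X\cap B(a,r_i)$.

Theorem 4.4 now shows that the number $N_i$ of convex programs in iteration $i$ satisfies
$$\mathbb E[N_i\mathbf 1_{G_i}]\le19\,\theta\,C'S\log(1/\delta_i).$$
Summing over $i<T$ completes the proof. ∎

When $f$ is convex, the tolerance can be removed. Let $\zeta>0$ be a known number such that the $x$-parts of any two vertices of $P$ either coincide or are at least $\zeta$ apart. Replace the stopping test by the following:

> compute a vertex $(\hat x,\hat y)$ maximizing $(\nabla f(x^\circ)+c)x+dy$ over $P$, and return it if $\|a-\hat x\|+r_i<\zeta$ for all $a\in\mathcal A^i$.

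**Corollary 5.3.** *Assume (A1)–(A3), and let $f$ be convex. For every $c$, the modified algorithm returns a nonoptimal point with probability at most $\delta$. With probability at least $1-3\delta$ over $c$ and the samples, it returns an exactly optimal solution of (1) after*
$$O\big(\delta^{-1}S\,T\log(2T/\delta)\big),\qquad T=1+\left\lceil\log_2\Big(1+\frac{3RS}{\delta\zeta}\Big)\right\rceil,$$
*convex programs.*

*Proof.* The optimal set of (1) is a union of faces of $P$, so $x^*$ is the $x$-part of a vertex. If the test is passed on $G_i$, then $\|x^*-\hat x\|<\zeta$, and hence $\hat x=x^*$. Since $d\hat y=\psi(\hat x)$, the returned vertex is optimal. The probability that some $G_i$ fails is at most $\sum_i2\delta_i<\delta$.

By convexity, $F_c(\hat x)\ge F_c(x^\circ)$. On $G_i$, both $\hat x$ and $\mathcal A^i$ therefore lie in $X=X_c(8Lr_i^2)$, and the test is passed whenever $\operatorname{diam}X+r_i<\zeta$. By (F1) and Lemma 4.1,
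$$\mathbb E[\operatorname{diam}X+r_i]\le\sqrt{2\pi}\,r_i\,\mathbb EW(X/r_i)\le\sqrt{2\pi}\,e^{8/\Lambda}r_iS\le3r_iS .$$
For $i=T-1$, this is at most $\delta\zeta$. So $\operatorname{diam}X+r_i\ge\zeta$ has probability at most $\delta$.

Finally, apply Markov's inequality to the bound of Theorem 5.2 (ii) for the first $T$ iterations. This excludes a further event of probability at most $\delta$. ∎

For rational $A$, $B$ and $b$, Cramer's rule provides $R$ and $\zeta$ with $\log(R/\zeta)$ polynomial in their encoding length. Combining Corollary 5.3 with Proposition 2.1, we obtain the following.

**Corollary 5.4.** *Assume (A1) and (A2). Let $f$ be convex, let $A,B,b$ be rational, and let $\|x\|_1\le R_1$ on $D$. Suppose that the components of $c$ are independent with arbitrary means, and are either*

*(i) Gaussian with variance $\sigma^2$, where $LR_1/\sigma=O(\sqrt{\log(2q)})$, or*

*(ii) Laplace with scale $\sigma$, where $LR_1/\sigma=O(\log(2q))$.*

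*Then, with probability at least $1-3\delta$, problem (1) is solved exactly with a number of convex programs polynomial in $1/\delta$ and the encoding length of $A,B,b$.*

## 6 Lower bound and the test problem

The algorithm evaluates $f$ and $\nabla f$ only at points of $D$, and does so $O(1)$ times per convex program. Within this model, its dependence on $S$ cannot be reduced to $S^{o(1)}$.

**Proposition 6.1.** *Let $D=[-1,1]^q$, $\psi=0$, $L=1$ and $c=\xi/100$, so that $S\le e^{100\Lambda q}$. Consider a randomized algorithm which learns $f$ only through at most $N$ evaluations of $f$ and $\nabla f$ on $D$. If it returns a $(q/12)$-optimal point with probability at least $1/2$ for every convex $f$ satisfying (A2), then $N+1\ge e^{q/8}/4$ for all large $q$.*

*Proof.* The cube takes the form (1) after a translation. Draw $u$ uniformly from $\{-1,1\}^q$, independently of $c$, and let
$$f(x)=\frac1{2q}\max\{0,\,ux-q/2\}^2 .$$
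This function is convex and has a 1-Lipschitz gradient.

For large $q$, we have $\|c\|_1\le q/50$ with probability at least $3/4$. In that case $V(c)\ge q/8-q/50$, whereas $F_c(x)\le q/50$ if $ux\le q/2$. A $(q/12)$-optimal point must then satisfy $ux>q/2$.

Until it queries such a point, the algorithm behaves as it does for $f=0$. The queries and the output of that run are independent of $u$. By Hoeffding's inequality, each satisfies $ux>q/2$ with probability at most $e^{-q/8}$. Hence $1/2\le1/4+(N+1)e^{-q/8}$. ∎

We close with the test problem of [13]. There $f$ is a quadratic form whose Hessian is tridiagonal with entries in $[0,1]$, so we may take $L=3$. Apart from one bounding row, the constraints have right-hand side $1$ and random coefficients in $[-0.5,1]$.

Suppose that these coefficients are independent of each other and of $c$, with a fixed mean $\bar a>0$, and that $m/\log n\to\infty$. By Hoeffding's inequality, all column averages are at least $\bar a/2$ with probability tending to one. Averaging the rows then gives $\|x\|_1\le2/\bar a$ on $D$. Conditionally on such constraints, and for independent costs of fixed scale, Proposition 2.1 yields:

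| distribution of the costs | bound on $S$ |
|---|---|
| Laplace | $O(1)$ |
| Gaussian | $\exp O(\sqrt{\log q})$ |
| uniform | $\exp O(\sqrt q)$ |

These bounds hold whatever the proportion of nonlinear variables, including $q=n$.

Two features of the published experiments are not covered. First, about a fifth of the cost coefficients were zero, so that $c$ had no density. Second, the penalty $M$ was so large that Theorem 3.1 gives no information at the sizes tested. Its proof, however, uses $M$ only as an upper bound on $\mu b$, and at the root $\mu b$ is at most the optimal value of (2) minus $f(0)$. Whether $|J|$ remains $o(q)$ at depths of order $q$ is left open.
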